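\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A sharp bound on the neighbourhoods of the terminal support of a planar superprocess under bounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, how far a bounded control can spread a superprocess in the plane at a prescribed time. Suppose that the drift and the diffusion matrix are bounded and that the binary branching rate is bounded above and away from zero. We prove that the $\eps$-neighbourhood of the terminal support has expected area $O((\log\frac1\eps)^{-1/2})$, uniformly over all adapted controls. No continuity or ellipticity is assumed. In particular, the terminal measure is singular.

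For super-Brownian motion this area has the smaller order $(\log\frac1\eps)^{-1}$. We show that the exponent $1/2$ is nevertheless sharp. It is attained by an explicit Markov feedback, independent of $\eps$, which changes only the scalar diffusivity and keeps it as close to $1$ as we wish. Under this feedback, almost surely on survival, the critical exponent of the terminal support for the Hausdorff gauges $r^2(\log\frac1r)^\theta$ is $\theta=1/2$ instead of $\theta=1$.
\end{abstract}

\bigskip
\noindent{\bf Keywords.} Controlled superprocesses, critical dimension, Hausdorff measure, feedback control, wavelets

\section{Introduction}

Dimension two is critical for super-Brownian motion. The process has a density on the line and is singular in all higher dimensions \cite{DH,P88}, but in the plane its support misses having positive area only by a logarithm. At a fixed time, the area of the $\eps$-neighbourhood of the support has order $1/\log\frac1\eps$, by the hitting estimates of Le Gall \cite{LG} and the approximation theorem of Kallenberg \cite{K}. Le Gall and Perkins \cite{LGP} proved that the exact Hausdorff gauge of the support is $r^2\log\frac1r\,\log\log\log\frac1r$.

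Controlled superprocesses were introduced by Ocello \cite{O}. Li \cite{Li} formulated them through weak control rules, and studied their It\^o formula and dynamic programming from a semimartingale-like decomposition. Li points out that a controlled superprocess may have no density, and the decomposition is accordingly written with a martingale measure. In that formulation the action may depend on the position and on the whole past in any measurable way, and it enters the second-order coefficient. This leads to a question. Can a controller who observes the population undo its clustering and produce a density in the plane? If not, how large can the support be made?

The classical results do not answer this question, because they rest on the independence of different families, which a feedback destroys. Perkins \cite{P92}, \cite[Chapter V]{P02} constructed and studied superprocesses whose motion depends on the population, under Lipschitz conditions. Hong and Xiong \cite{HX} proved singularity in a random environment by comparing Laplace transforms with those of super-Brownian motion. Planar densities do occur when branching is confined to a catalyst \cite{FK}. We know of no earlier result that gives the logarithmic size of the planar support when the motion is controlled.

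This paper answers both questions for bounded coefficients and a branching rate bounded away from zero. Write $|S^\eps(\mu_T)|$ for the area of the $\eps$-neighbourhood of the support at a fixed time $T$. For every nonzero initial measure we prove
\begin{equation}\label{eq:main}
 \sup_{\text{controls}}\E|S^\eps(\mu_T)|\asymp\frac1{\sqrt{\log(1/\eps)}},\qquad \eps\to0 .
\end{equation}
The upper bound (Theorem \ref{thm:upper}) allows the drift, the diffusion matrix and the branching rate all to be controlled, and it excludes a density. The lower bound (Theorem \ref{thm:lower}) uses only the generators $\frac\alpha2\Delta$ with $|\alpha-1|\le\delta$, for any $\delta>0$. Thus an arbitrarily small adapted perturbation of the diffusivity changes the exponents found in \cite{K,LG,LGP}.

The exponent $1/2$ has the following heuristic explanation. Suppose that the mean density in a square of side $r$ is $N\gg1$. During the last $sr^2$ units of time, branching changes a wavelet coefficient of the density at that scale by about $\sqrt{Ns}$, while the control can change it by about $Ns$. The control prevails until $s\approx1/N$, which leaves a fluctuation of order $1$ in place of the uncontrolled $\sqrt N$. After $k$ dyadic scales the density seen by a typical particle is then about $\sqrt k$ rather than $k$.

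The difficulty in proving the lower bound is that the control multiplies a singular measure and must act on an unbounded number of scales at once. We decouple these scales with a family of functions dual to the heat evolution of the Meyer wavelets. Each coefficient is then steered by a saturated version of the ``predicted miss'' rule of Bene\v s \cite{B}. The errors are bounded by freezing the coefficient and iterating over scales, as in the Schauder and Campanato theories. The upper bound combines a barrier argument, in the tradition of \cite{DIP} and of the exponential value functions of \cite[Section 5.3]{O}, with the weak-type Littlewood--Paley inequality.

Section \ref{sec:pre} fixes the setting and recalls the tools from harmonic analysis. Section \ref{sec:upper} proves the upper bound. Section \ref{sec:lower} constructs the feedback and proves that it attains this bound.

\section{Notations and Preliminaries}\label{sec:pre}

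\subsection{Finite measures and their supports}

Let $M(\R^2)$ be the space of finite measures with the weak topology, and write $\nu(f)=\int f\,d\nu$. The closed support of $\nu$ is $S(\nu)$, and its open $\eps$-neighbourhood is
$$S^\eps(\nu)=\{x:\nu(B(x,\eps))>0\}.$$
We denote the area of a set $A$ by $|A|$, and the Hausdorff measure with gauge $r^2(\log\frac1r)^\theta$ by $\HH_\theta$. Throughout,
$$r_j=2^{-j},\qquad P_s=e^{s\Delta/2},\qquad \varphi(y)=(1+|y|^2)^{-2}.$$
The integrals of $\varphi$, $\varphi^2$ and $\varphi^3$ are $\pi$, $\pi/3$ and $\pi/5$.

\subsection{Controlled superprocesses}

\begin{definition}\label{def}
Let $\Lambda\ge1$ and $\lambda\in M(\R^2)$. On a filtered probability space, let $a_t(y)$, $b_t(y)$, $\gamma_t(y)$ be progressively measurable random fields, with $a$ symmetric and
$$0\le a\le\Lambda I,\qquad |b|\le\Lambda,\qquad \Lambda^{-1}\le\gamma\le\Lambda .$$
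Put $L_tf=\frac12\mathrm{Tr}(a_tD^2f)+b_t\cdot\nabla f$. A continuous adapted $M(\R^2)$-valued process $(\mu_t)_{t\le T}$ with $\mu_0=\lambda$ is a controlled superprocess with bound $\Lambda$ if, for every $f\in C_b^2(\R^2)$,
\begin{equation}\label{eq:mp}
 M_t(f)=\mu_t(f)-\lambda(f)-\int_0^t\mu_u(L_uf)\,du
\end{equation}
is a local martingale with bracket $\int_0^t\mu_u(\gamma_uf^2)\,du$.
\end{definition}

This covers the planar processes of \cite{Li,O} whose branching rate is bounded away from zero. The total mass is a martingale, and $m^*=\sup_{t\le T}\mu_t(1)$ has moments of all orders, by the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities. As usual, \eqref{eq:mp} extends to time-dependent test functions in $C_b^{1,2}$.

For $x\in\R^2$ and $r>0$, the rescaled process
\begin{equation}\label{eq:scale}
 f\longmapsto r^{-2}\int f\Big(\frac{y-x}{r}\Big)\mu_{r^2t}(dy),\qquad t\le T/r^2,
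\end{equation}
satisfies \eqref{eq:mp} with coefficients $a$, $rb$, $\gamma$, read in the new coordinates. It therefore has bound $\Lambda$ if $r\le1$ or $b=0$.

\subsection{Square functions and wavelets}

\begin{lemma}[Littlewood--Paley]\label{lem:LP}
Let $g\in C^1(\R^2)$ satisfy $\int g=0$ and $|g|+|\nabla g|\le C(1+|y|)^{-3}$. For $\nu\in M(\R^2)$ put $g_j\nu(x)=r_j^{-2}\int g((y-x)/r_j)\nu(dy)$. Then
$$\Big|\Big\{x:\sum_{j\in\mathbb Z}|g_j\nu(x)|^2>u^2\Big\}\Big|\le\frac{C_g\,\nu(1)}{u},\qquad u>0.$$
\end{lemma}

For $\nu\in L^1$ this is \cite[Theorem 6.1.2]{G}. The general case follows by mollifying $\nu$ and applying Fatou's lemma.

Let $\psi^1,\psi^2,\psi^3$ be the planar Meyer wavelets. They are real Schwartz functions whose Fourier transforms have compact support in $\R^2\setminus\{0\}$. The generation $\Q_j$ consists of the indices $Q=(j,n,e)$ with $n\in\mathbb Z^2$ and $e\in\{1,2,3\}$. We set $x_Q=r_jn$ and $\psi_Q(y)=\psi^e((y-x_Q)/r_j)$. We use the following facts from \cite[Chapters 2 and 3]{M}.
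\begin{itemize}
\item The functions $r_j^{-1}\psi_Q$, $Q\in\Q_j$, $j\in\mathbb Z$, form an orthonormal basis of $L^2(\R^2)$.
\item The orthogonal projection $\Pi_j$ onto the generations below $j$ has kernel $r_j^{-2}K_{x/r_j}((y-x)/r_j)$, where $\int K_z=1$ and $(K_z)_{z\in\R^2}$ is bounded in the Schwartz space. For $\nu\in M(\R^2)$,
\begin{equation}\label{eq:proj}
 \Pi_{j+1}\nu-\Pi_j\nu=\sum_{Q\in\Q_j}r_j^{-2}\nu(\psi_Q)\,\psi_Q .
\end{equation}
\end{itemize}
The form of the kernel and the Hardy--Littlewood maximal theorem give
\begin{equation}\label{eq:max}
 \big\|\sup\nolimits_j|\Pi_jw|\big\|_{L^2}\le C\|w\|_{L^2}.
\end{equation}

\section{Upper bound for controlled superprocesses}\label{sec:upper}

\subsection{The area of a neighbourhood of the support}

\begin{theorem}[Upper bound]\label{thm:upper}
Given $\Lambda\ge1$ and $T>0$, there are $C,\eps_0>0$ such that every controlled superprocess with bound $\Lambda$ and initial measure $\lambda$ satisfies
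$$\E|S^\eps(\mu_T)|\le\frac{C\lambda(1)}{\sqrt{\log(1/\eps)}},\qquad 0<\eps<\eps_0 .$$
\end{theorem}

We need two lemmas at unit scale. Their constants depend only on $\Lambda$, unless otherwise indicated.

\begin{lemma}\label{lem:hit}
If $0<s_0\le1\le T$, then
$$\PP\big(\mu_T(B(0,1))>0\big)\le C_{s_0}\,\E\big[1\wedge\mu_{T-s_0}(\varphi^2)\big].$$
\end{lemma}

\begin{proof}
Let $\rho(y)=(|y|^2-1)_+^4$. For $\eta>0$ put $h=s+\eta+\rho(y)$ and $w(s,y)=Ke^{Ks}/h$. Since $|L_t\rho|+\Lambda|\nabla\rho|^2/h\le C(1+\rho)$, we have
$$\partial_sw-L_tw+\frac{\gamma_t}2w^2\ge\frac wh\Big(K\rho-1-C(1+\rho)+\frac K{2\Lambda}\Big)\ge0$$
for a large $K$ independent of $\eta$. By It\^o's formula, $\exp(-\mu_t(w(T-t,\cdot)))$ is a submartingale. Now $w(0,\cdot)=K/\eta$ on $B(0,1)$, and $w(s_0,\cdot)\le C_{s_0}\varphi^2$. Letting $\eta\to0$ gives
$$\PP\big(\mu_T(B(0,1))=0\big)\ge\E\exp\big(-C_{s_0}\mu_{T-s_0}(\varphi^2)\big),$$
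and the lemma follows.
\end{proof}

The second lemma says that no control can cancel the last fluctuations. Define the $\R^2$-valued function
$$g=(\varphi-3\varphi^2,\ \varphi-5\varphi^3).$$
It has integral zero. Moreover $C^{-1}\varphi\le|g|\le C\varphi$, because $1-3\varphi$ and $1-5\varphi^2$ have no common zero.

\begin{lemma}\label{lem:anti}
There is $s_0\in(0,1]$, depending only on $\Lambda$, such that for $T\ge1$,
$$\E\big[1\wedge\mu_{T-s_0}(\varphi^2)\big]\le C\,\E\big[1\wedge|\mu_T(g)|^2\big].$$
\end{lemma}

\begin{proof}
Write $X_t=\mu_t(g)$, $Y_t=\mu_t(\varphi)$ and $Z_t=\mu_t(\varphi^2)$. Then
$$Y_t\le3Z_t+|X_t|,\qquad |L_t\varphi|+|L_tg|\le C\varphi,\qquad |L_t(\varphi^2)|\le C\varphi^2 .$$
Until $s_0$ is chosen, the constants do not depend on it. Set
$$\tau=\inf\{t\ge T-s_0:(T-t)Z_t\le s_0\},\qquad s=T-\tau,\qquad q=sZ_\tau .$$
By continuity, $q=s_0(1\wedge Z_{T-s_0})$. Let $\E'$ denote expectation given $\F_\tau$, and let $J=\int_\tau^TZ_t\,dt$. Since $e^{Ct}Z_t$ is a submartingale and $e^{-Ct}Z_t$ is a supermartingale,
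$$C^{-1}q\le\E'J\le Cq .$$

On $[\tau,T]$ the brackets of $M(\varphi)$, $M(\varphi^2)$ and $M(g)$ increase by at most $CJ$. The trace of the bracket of $M(g)$ increases by at least $C^{-1}J$. With suprema taken over $[\tau,T]$, the Gronwall and Doob inequalities give
$$\E'\sup Z_t^2\le C(Z_\tau^2+q),\qquad \E'\sup Y_t^2\le C(Y_\tau^2+q).$$
Hence $\E'J^2\le C(q^2+s^2q)\le Cq$, and BDG gives $\E'\sup Y_t^4\le C(Y_\tau^4+q)$.

Put $R=|X_\tau|^2+q$ and $D=\int_\tau^T\mu_t(L_tg)\,dt$. We have $|D|\le Cs\sup Y_t$ and $sY_\tau\le3q+s|X_\tau|$. As $s,q\le s_0$, it follows that
$$\E'|D|^2\le Cs_0R,\qquad \E'|D|^4\le C(R+R^2).$$
On the other hand, $X_T-D=X_\tau+M_T(g)-M_\tau(g)$ satisfies
$$\E'|X_T-D|^2\ge C^{-1}R,\qquad \E'|X_T-D|^4\le C(R+R^2).$$
Fix $s_0$ so small that $\E'|X_T|^2\ge C^{-1}R$, with a new constant. On $\{R>0\}$ the Cauchy--Schwarz inequality gives
$$\E'\frac{|X_T|^2}{1+|X_T|^2}\ge\frac{(\E'|X_T|^2)^2}{\E'[|X_T|^2+|X_T|^4]}\ge\frac{R}{C(1+R)}\ge\frac q{2C}.$$
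On $\{R=0\}$ we have $q=0$. Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Fix $j_T\ge1$ with $r_{j_T}^2\le T$. For $j\ge j_T$, apply Lemmas \ref{lem:hit} and \ref{lem:anti} to the process \eqref{eq:scale} with $r=r_j$. This gives
$$\PP\big(x\in S^{r_j}(\mu_T)\big)\le C\,\E\big[1\wedge|g_j\mu_T(x)|^2\big].$$
Integrate in $x$ and sum over $j_T\le j\le k$. The sets $S^{r_j}(\mu_T)$ decrease with $j$, so Lemma \ref{lem:LP} yields
\begin{align*}
 (k-j_T+1)\,\E|S^{r_k}(\mu_T)|&\le C\,\E\int k\wedge\sum_j|g_j\mu_T(x)|^2\,dx\\
 &\le C\,\E\int_0^{\sqrt k}2u\,\frac{\mu_T(1)}u\,du=2C\lambda(1)\sqrt k .
\end{align*}
This proves the bound for $\eps=r_k$ with $k\ge2j_T$. The other values of $\eps$ follow by monotonicity.
\end{proof}

\subsection{Some consequences}

\begin{corollary}\label{cor:sing}
For every process as in Definition \ref{def}, $\HH_{1/2}(S(\mu_T))<\infty$ almost surely. In particular, $S(\mu_T)$ has area zero and $\mu_T$ is singular.
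\end{corollary}

\begin{proof}
At most $4^k|S^{2r_k}(\mu_T)|$ dyadic squares of side $r_k$ meet $S(\mu_T)$. Thus $\HH_{1/2}(S(\mu_T))\le C\liminf_k\sqrt k\,|S^{2r_k}(\mu_T)|$. The right side has finite mean by Theorem \ref{thm:upper} and Fatou's lemma.
\end{proof}

\begin{remark}
The lower bound on $\gamma$ cannot be dropped, since $\gamma=0$, $b=0$, $a=I$ gives the heat flow. In dimension $d\ge3$, the proof of Lemma \ref{lem:hit} with $\rho=(|y|^2-1)_+^{d+2}$ and the scaling \eqref{eq:scale} give $\E|S^\eps(\mu_T)|\le C\lambda(1)\eps^{d-2}$ for small $\eps$. This is already the order for super-Brownian motion \cite{DIP}, so a control gains at most a constant factor there.
\end{remark}

\section{A feedback control attaining the upper bound}\label{sec:lower}

\begin{theorem}[Sharpness]\label{thm:lower}
Let $\delta\in(0,1)$ and $T>0$. There is a Borel function
$$\alpha:[0,T]\times\R^2\times M(\R^2)\to[1-\delta,1+\delta],$$
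smooth in the space variable, with the following properties. For each $\lambda\ne0$, there is a controlled superprocess starting from $\lambda$ with $a_t(y)=\alpha(t,y,\mu_t)I$, $b=0$ and $\gamma=1$. Every such process satisfies:
\begin{itemize}
\item[(i)] $\displaystyle\lim_{\eta\to0}\limsup_{\eps\to0}\PP\Big(\mu_T\ne0,\ \sqrt{\log(1/\eps)}\,|S^\eps(\mu_T)|\le\eta\Big)=0$;
\item[(ii)] almost surely, $\HH_\theta(A)=\infty$ for all $\theta>1/2$ and all Borel sets $A$ with $\mu_T(A)>0$.
\end{itemize}
\end{theorem}

By \eqref{eq:scale} we may assume $T=1$. The feedback depends on a parameter $\kappa\in(0,1)$, which is decreased finitely many times, in a way that depends only on $\delta$. In this section $C,C_1,C_2,\dots$ are absolute constants; in particular they do not depend on $\kappa$. Constants written $C_*$ may depend on $\kappa$, on $\lambda$, and on the square $\mathsf B$ of Proposition \ref{prop:dens}.

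\subsection{Construction of the feedback}

The variable $s=1-t$ denotes the remaining time. A generation $j\ge1$ is called \emph{active} when $r_j^2/\sqrt j<s\le r_j^2$. Set
$$\beta_j(s)=\Big(\frac{r_j^2}{\sqrt j\,s}\Big)^{1/4}\quad\text{if $j$ is active},\qquad \beta_j(s)=0\quad\text{otherwise}.$$
Finitely many generations are active at each time. The nonzero $\beta_j(s)$ are less than $1$, and each is at most $2^{-1/2}$ times the preceding one. Hence $\sum_j\beta_j(s)\le4$.

For $u\in[0,1]$, define $\chi^e_u$ by $\widehat{\chi^e_u}(\xi)=-2|\xi|^{-2}e^{u|\xi|^2/2}\widehat{\psi^e}(\xi)$. These functions form a bounded set in the Schwartz space, and $\frac12\Delta P_u\chi_u^e=\psi^e$. With $\zeta(z)=\max(-1,\min(z,1))$, define
\begin{equation}\label{eq:control}
 c_{[j]}(s,y,\nu)=-\kappa\beta_j(s)\sum_{Q=(j,n,e)\in\Q_j}\zeta\big(r_j^{-2}\nu(P_s\psi_Q)\big)\,\chi^e_{s/r_j^2}\Big(\frac{y-x_Q}{r_j}\Big)
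\end{equation}
for active $j$, and $c_{[j]}=0$ otherwise. The feedback is
$$\alpha(t,y,\nu)=1+c(1-t,y,\nu),\qquad c=\sum_{j\ge1}c_{[j]} .$$

For each $n\ge0$, the spatial derivatives of $c_{[j]}$ of order $n$ are $O(\kappa\beta_j(s)r_j^{-n})$. In particular $|c|\le C\kappa$, and we take $\kappa$ so small that $|c|\le\delta\wedge\frac12$. The orthogonality of the wavelets gives, for $Q\in\Q_j$,
\begin{equation}\label{eq:biorth}
 \frac12\int c_{[l]}(s,y,\nu)\,\Delta P_s\psi_Q(y)\,dy=-\kappa\beta_j(s)\,\zeta\big(r_j^{-2}\nu(P_s\psi_Q)\big)\,1_{\{l=j\}} .
\end{equation}

\begin{lemma}\label{lem:exist}
For every $\lambda\in M(\R^2)$ there is a controlled superprocess with this feedback, $b=0$ and $\gamma=1$.
\end{lemma}

\begin{proof}
On each interval $[i/n,(i+1)/n)$, run the classical superdiffusion with the frozen generator $\frac12\alpha(i/n,\cdot,\mu_{i/n})\Delta$. The resulting processes have bound $2$. By \eqref{eq:mp} and BDG, their total masses have uniformly bounded moments, and $\E|\mu_t(f)-\mu_{t'}(f)|^4\le C_{f,\lambda}|t-t'|^2$ for $f\in C_b^2$. Applying \eqref{eq:mp} to smooth cutoffs of $\{|y|>R\}$ gives compact containment. Their laws are therefore tight on $C([0,1];M(\R^2))$, by Jakubowski's criterion \cite[Theorem II.4.1]{P02}.

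The function $\alpha$ is bounded, and it is jointly continuous at every $(t,y,\nu)$ with $t$ outside a countable set. Hence the martingale property of $M_t(f)$ and of $M_t(f)^2-\int_0^t\mu_u(f^2)\,du$ passes to any limit point.
\end{proof}

Fix any such process. For $x\in\R^2$ and $j\ge1$, introduce coordinates at scale $j$, with time running backwards from the terminal time:
\begin{align*}
 \nu_s^j(f)&=r_j^{-2}\int f\Big(\frac{y-x}{r_j}\Big)\mu_{1-r_j^2s}(dy),\\
 c_s^j(y)&=c\big(r_j^2s,\ x+r_jy,\ \mu_{1-r_j^2s}\big).
\end{align*}
We show the dependence on $x$ only when necessary. Consecutive scales are related by
\begin{equation}\label{eq:change}
 \nu^{j+1}_s(f)=\nu^j_{s/4}(4f(2\,\cdot)).
\end{equation}

\begin{lemma}\label{lem:c}
Let $0<s\le1$.
\begin{itemize}
\item[(a)] $|c^j_s(y)-c^j_s(0)|\le C\kappa j^{-1/8}s^{-1/4}|y|^{1/2}$.
\item[(b)] For an integer $n\ge0$, write $c_s^j=c'+c''$, where $c'$ collects the generations $l\le j+n$. Then
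$$\|c'\|_{C^4_b}\le C\kappa2^{4n},\qquad \|c''\|_\infty\le C\kappa2^{-n/2}j^{-1/8}s^{-1/4}.$$
\item[(c)] If $s\ge1/4$, then $\|c_s^j\|_{C_b^4}\le C\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
A generation $l$ active at time $r_j^2s$ satisfies $4^{j-l}<\sqrt l<4^l$, so $l>j/2$. Therefore
$$\beta_l(r_j^2s)\le Cj^{-1/8}s^{-1/4}2^{(j-l)/2}.$$
Part (a) follows from $\sum_l2^{(j-l)/2}\min(1,2^{l-j}|y|)\le C|y|^{1/2}$. Part (b) follows from the same bound on $\beta_l$ and from $\sum_l\beta_l\le4$. For $s\ge1/4$, only generations $l\le j+1$ can be active, which gives (c).
\end{proof}

\subsection{Local flatness of the process}

Let $\mathscr T$ be the space of smooth functions which, together with each of their derivatives, are $O(\varphi)$. Put
$$\|h\|_n=\max_{0\le i\le n}\sup_y\frac{|\nabla^ih(y)|}{\varphi(y)},\qquad \|h\|=\|h\|_4 .$$
Since $\varphi(y-z)\le C(1+|z|)^4\varphi(y)$, we have $\|P_uh\|\le C\|h\|$ for $u\le2$.

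\begin{lemma}\label{lem:heat}
If $h\in\mathscr T$, $\int h=0$, $R\ge1$ and $R^2/16\le u\le R^2$, then
$$\|R^2(P_uh)(R\,\cdot)\|\le C\|h\|/R .$$
\end{lemma}

\begin{proof}
Assume $\|h\|=1$. A derivative of order at most four of $R^2(P_uh)(R\,\cdot)$ has the form
$$\int\big(p(y-z/R)-p(y)\big)h(z)\,dz,$$
where $p$ is the corresponding derivative of the Gaussian kernel of variance $u/R^2$. For $|z|\le R(1+|y|)/2$, the difference in the integrand is at most $C\varphi(y)|z|/R$, and $\int|z|\varphi(z)\,dz<\infty$. On the remaining region, $|h(z)|\le CR^{-4}\varphi(y)$ and $\int|h|\le CR^{-2}$. There each of the two terms contributes at most $CR^{-2}\varphi(y)$.
\end{proof}

We will use test functions that are not adapted, so we need a pathwise bound on the noise. For $s\in[0,1]$ and $h\in C_b^2$, set
$$M_s^j(h)=\nu_s^j(h)-\nu_1^j(h)-\frac12\int_s^1\nu_u^j\big((1+c_u^j)\Delta h\big)\,du .$$
As $s$ decreases from $1$ to $0$, this is a martingale with bracket $\int_s^1\nu_u^j(h^2)\,du$. With $e_\xi(y)=e^{i\xi\cdot y}$, define $W_j\ge0$ by
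$$W_j^2=\int_{\R^2}\sup_{s\le1}|M_s^j(\varphi^{1/2}e_\xi)|^2\,\frac{d\xi}{(1+|\xi|^2)^2}.$$
For $h\in\mathscr T$, the function $\varphi^{-1/2}h$ belongs to every Sobolev space $H^n$, and its $H^2$ norm is at most $C\|h\|_2$. Fourier inversion, Fubini's theorem and the Cauchy--Schwarz inequality show that, on every path,
\begin{equation}\label{eq:noise}
 |M_s^j(h)|\le CW_j\|h\|_2\qquad\text{for all }h\in\mathscr T,\ s\in[0,1].
\end{equation}

\begin{lemma}[Pathwise Duhamel formula]\label{lem:duh}
Let $0\le s'\le s''\le1$ and $h\in\mathscr T$, and let $\hat c:[s',s'']\to[-\frac12,\frac12]$ be Borel. All of these may depend on the path. Put $h_s=P_{A(s)}h$, where $A(s)=\int_{s'}^s(1+\hat c(u))\,du$. Then
$$\Big|\nu^j_{s'}(h)-\nu^j_{s''}(h_{s''})-\frac12\int_{s'}^{s''}\nu_s^j\big((c_s^j-\hat c(s))\Delta h_s\big)\,ds\Big|\le CW_j\|h\| .$$
\end{lemma}

\begin{proof}
Both $\nu_s^j-M_s^j$ and $h_s$ are indefinite integrals in $s$, and $\partial_sh_s=\frac12(1+\hat c(s))\Delta h_s$. By Fubini's theorem, $s\mapsto(\nu_s^j-M_s^j)(h_s)$ is absolutely continuous, with derivative
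$$-\tfrac12\nu_s^j\big((c_s^j-\hat c(s))\Delta h_s\big)-M_s^j(\partial_sh_s).$$
Integrate over $[s',s'']$ and apply \eqref{eq:noise} to the three terms containing $M^j$.
\end{proof}

The terminal density, the maximal local mass and the deviation from a constant density at scale $j$ are measured by
$$U_j=\frac{\nu_0^j(\varphi)}\pi,\qquad Y_j=\sup_{s\le1}\nu_s^j(\varphi),\qquad F_j=\sup_{s\le1}\ \sup_{h\in\mathscr T,\,\|h\|\le1}\Big|\nu_s^j(h)-U_j\int h\Big| .$$
Note that $F_j\le2Y_j<\infty$. Testing with $\varphi$ and with $4\varphi(2\,\cdot)$ gives
\begin{equation}\label{eq:YU}
 Y_j\le\pi U_j+CF_j,\qquad |U_{j+1}-U_j|\le CF_j .
\end{equation}

Let $N\ge\kappa^{-16}$. This number is a density level used in the analysis, and the feedback does not depend on it. Define the event
$$G(x)=\big\{m^*\le\sqrt N\big\}\cap\big\{W_j\le N^{-3/8}(N+Y_j)\text{ for all }1\le j\le N^2\big\}.$$
For $j\le N^2$ we have $N^{-3/8}\le\kappa^2j^{-1/8}$. Thus, on $G(x)$,
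\begin{equation}\label{eq:good}
 W_j\le\kappa^2j^{-1/8}(N+Y_j),\qquad m^*\le\kappa^2j^{-1/8}N\qquad(1\le j\le N^2).
\end{equation}

\begin{lemma}\label{lem:good}
For every $x$, $\PP(G(x)^c)\le C_*N^{-6}$.
\end{lemma}

\begin{proof}
Stop the martingales $M^j(\varphi^{1/2}e_\xi)$ when $\nu^j_s(\varphi)$ first exceeds a level $z$. The brackets of their real and imaginary parts are then at most $z$. By BDG and Jensen's inequality, $\E[W_j^{64};Y_j\le z]\le Cz^{32}$. Splitting according to $2^lN\le N+Y_j<2^{l+1}N$, we obtain
$$\PP\big(W_j>N^{-3/8}(N+Y_j)\big)\le C\sum_{l\ge0}\frac{(2^lN)^{32}}{(2^lN^{5/8})^{64}}\le CN^{-8}.$$
Sum over $j\le N^2$, and use $\E(m^*)^{12}<\infty$.
\end{proof}

\begin{proposition}\label{prop:flat}
Let $\kappa$ be small enough, and put $V_j=N+U_j$. On $G(x)$, for $1\le i\le j\le N^2$,
\begin{equation}\label{eq:flat}
 F_j\le C_1\kappa j^{-1/8}V_j,
\end{equation}
\begin{equation}\label{eq:slow}
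 N+Y_j\le4V_j,\qquad |V_{j+1}-V_j|\le\frac{V_j}{100},\qquad i^{-1/8}V_i\le\Big(\frac32\Big)^{j-i}j^{-1/8}V_j .
\end{equation}
\end{proposition}

\begin{proof}
Set $\mathcal E_i=W_i+\kappa i^{-1/8}\sup_{s\le1}\nu^i_s(|y|^{1/2}\varphi)$. Apply Lemma \ref{lem:duh} with $\hat c(s)=c^i_s(0)$. By Lemma \ref{lem:c}(a) and the integrability of $s^{-1/4}$,
\begin{equation}\label{eq:step}
 |\nu^i_{s'}(h)-\nu^i_{s''}(h_{s''})|\le C\mathcal E_i\|h\| .
\end{equation}
Let $\|h\|\le1$ and $s\le1$. Use \eqref{eq:step} at scale $j$, first for $h$ on $[s,1]$ and then for $\pi^{-1}(\int h)\varphi$ on $[0,1]$. Subtracting, we find $\bar h\in\mathscr T$ with $\int\bar h=0$, $\|\bar h\|\le C$ and
$$\Big|\nu_s^j(h)-U_j\int h-\nu_1^j(\bar h)\Big|\le C\mathcal E_j .$$

Now use \eqref{eq:change} and apply \eqref{eq:step} on $[\frac14,1]$, successively at the scales $i=j-1,\dots,1$. The test function entering scale $i$ is $R^2(P_u\bar h)(R\,\cdot)$, where $R=2^{j-i}$ and $u$ lies between $\frac12$ and $\frac32$ times $R^2/4-1$. Its norm is at most $C/R$. This is immediate for $R=2$, and it follows from Lemma \ref{lem:heat} for $R\ge4$. The term left at the end is $\nu_1^1(f)$ with $\|f\|\le C2^{-j}$. Hence
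$$F_j\le C\sum_{i=1}^j2^{i-j}\mathcal E_i+C2^{-j}m^* .$$
For $s\le1$ and $0\le n<i$, we have $\nu_s^i(\{|y|\le2^n\})\le C4^nY_{i-n}$. Also $\nu^i_s(1)\le4^im^*$. A decomposition into dyadic annuli gives
$$\sup_{s\le1}\nu^i_s(|y|^{1/2}\varphi)\le C\sum_{l=1}^i2^{-3(i-l)/2}Y_l+C2^{-3i/2}m^* .$$
Inserting this bound, exchanging the sums and using \eqref{eq:good}, we get
\begin{equation}\label{eq:rec}
 F_j\le C_2\kappa\sum_{i=1}^j2^{i-j}i^{-1/8}(N+Y_i).
\end{equation}

Take $C_1=32C_2$, and suppose that \eqref{eq:flat} holds at all scales below $j$. For small $\kappa$, \eqref{eq:YU} gives the first two inequalities of \eqref{eq:slow} at those scales. Together with $j/i\le2^{j-i}$, the second of them implies the third inequality for every $i\le j$. Moreover $N+Y_j\le4V_j+CF_j$. Thus \eqref{eq:rec} yields
$$F_j\le16C_2\kappa j^{-1/8}V_j+CC_2\kappa F_j .$$
If $CC_2\kappa\le\frac12$, this is \eqref{eq:flat} at scale $j$. The proposition follows by induction.
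\end{proof}

\subsection{The terminal wavelet coefficients}

For $Q\in\Q_j$, put
$$X_Q=r_j^{-2}\mu_1(\psi_Q),\qquad \Gamma_Q=G(x_Q)\cap\{N/2\le U_j(x_Q)\le4N\}.$$

\begin{proposition}\label{prop:coef}
If $\kappa$ is small enough and $7\le j\le N^2$, then
$$\sum_{Q\in\Q_j}r_j^2\,\E[X_Q^2;\Gamma_Q]\le C_*\big(j^{-1/2}+Nj^{-1-1/36}\big).$$
\end{proposition}

\begin{proof}
Fix $Q=(j,n,e)$, take $x=x_Q$, and write $\psi=\psi^e$. Let $X(s)=\nu^j_s(P_s\psi)$. This is the argument of $\zeta$ in \eqref{eq:control}, and $X(0)=X_Q$. For $s\in[0,1]$, the martingale problem gives
\begin{equation}\label{eq:X}
 X(0)=X(s)+\int_0^s\ell(u)\,du+I(s),\qquad \ell(u)=\tfrac12\nu^j_u(c^j_u\,\Delta P_u\psi).
\end{equation}
Here $I(s)$ is the increment, over the last $s$ units of rescaled time, of a continuous martingale whose bracket grows at rate $\nu^j_u((P_u\psi)^2)\le C\nu_u^j(\varphi)$. In Steps 1--3 we work on $\Gamma_Q$, where $V_j\le5N$ and $Y_j\le20N$.

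\medskip
\noindent\emph{Step 1: the coefficient when its generation becomes active.}
For $i=j-1,\dots,1$, put $R=2^{j-i}$. Apply Lemma \ref{lem:duh} at scale $i$ on $[\frac14,1]$, with $\hat c=0$ and
$$h_s=R^2(P_{R^2s}\psi)(R\,\cdot),\qquad\text{so that}\quad \nu_s^i(h_s)=X(R^2s).$$
Since $\hat\psi$ vanishes near the origin, every Schwartz seminorm of $P_u\psi$ decays exponentially in $u$. In particular $\|h_s\|_6\le CR^{-2}$.

For $s>\frac14$, generation $j$ is inactive at time $r_i^2s$, so $\int c^i_s\Delta h_s=0$ by \eqref{eq:biorth}. Lemma \ref{lem:c}(c) and the definition of $F_i$ then give $|\nu_s^i(c^i_s\Delta h_s)|\le C\kappa R^{-2}F_i$. Summing over $i$ and using \eqref{eq:good}--\eqref{eq:slow}, we obtain
\begin{equation}\label{eq:init}
 |X(1)|\le C\sum_{i<j}4^{i-j}(\kappa F_i+W_i)+Cm^*\le C\kappa^2j^{-1/8}N .
\end{equation}

\medskip
\noindent\emph{Step 2: the drift.}
Let $0<u\le1$. Split $c_u^j=c'+c''$ as in Lemma \ref{lem:c}(b), with a free integer $n\ge0$. In the term containing $c'$, replace $\nu_u^j$ by $U_j\,dy$ and use \eqref{eq:biorth}. Bound the other term by $C\|c''\|_\infty Y_j$. This gives
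\begin{equation}\label{eq:drift}
\begin{aligned}
 \big|\ell(u)+\kappa U_j\beta_j(r_j^2u)\zeta(X(u))\big|
 &\le C\kappa\big(2^{4n}F_j+2^{-n/2}j^{-1/8}u^{-1/4}Y_j\big)\\
 &\le C_3\kappa Nj^{-1/8}\big(\kappa2^{4n}+2^{-n/2}u^{-1/4}\big).
\end{aligned}
\end{equation}

Let $s_j=j^{-1/2}$. For $s_j<u\le1$ we have $\beta_j(r_j^2u)=j^{-1/8}u^{-1/4}$. Choose $n$ with $C_32^{-n/2}\le\frac18$, and then require $C_3\kappa2^{4n}\le\frac18$. Since $U_j\ge N/2$,
\begin{equation}\label{eq:push}
 \operatorname{sgn}(X(u))\,\ell(u)\le-\tfrac14\kappa Nj^{-1/8}u^{-1/4}\qquad\text{if }s_j<u\le1\text{ and }|X(u)|\ge1 .
\end{equation}
For $u\le s_j$ we have $\beta_j(r_j^2u)=0$. There we use \eqref{eq:drift} with $2^n\le j^{1/36}<2^{n+1}$, and find
\begin{equation}\label{eq:last}
 \int_0^{s_j}|\ell(u)|\,du\le CNj^{-1/2}\big(2^{4n}j^{-1/8}+2^{-n/2}\big)\le CNj^{-1/2-1/72}.
\end{equation}

\medskip
\noindent\emph{Step 3: a pathwise bound.}
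Put $v=Ns_j$, and note that $v\ge1$. The restoring drift in \eqref{eq:push}, integrated over $[s_j,s]$, has size
$$D(s)=\frac\kappa3Nj^{-1/8}\big(s^{3/4}-s_j^{3/4}\big)=\frac{\kappa v}3\big((s/s_j)^{3/4}-1\big).$$
Since $j\ge7$, we have $D(1)\ge\kappa Nj^{-1/8}/6$. For small $\kappa$, \eqref{eq:init} therefore gives $|X(1)|\le D(1)/2$. We claim that
$$|X(s_j)|\le1+\Xi,\qquad\text{where}\quad \Xi=\sup_{s_j\le s\le1}\big(|I(s)-I(s_j)|-\tfrac12D(s)\big)\ge0 .$$
Suppose that $|X(s_j)|>1$. Let $s$ be the smallest number in $(s_j,1]$ with $|X(s)|=1$, or let $s=1$ if there is none. In both cases $|X(s)|\le1+D(s)/2$. On $[s_j,s]$ the function $X$ has constant sign and modulus at least $1$. So \eqref{eq:X} and \eqref{eq:push} give
$$|X(s_j)|\le|X(s)|-D(s)+|I(s)-I(s_j)|,$$
which proves the claim. Combining it with \eqref{eq:last}, we have on $\Gamma_Q$
\begin{equation}\label{eq:path}
 |X_Q|\le1+\Xi+|I(s_j)|+CNj^{-1/2-1/72}.
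\end{equation}

\medskip
\noindent\emph{Step 4: expectations.}
Start the martingale in \eqref{eq:X} at time $1-r_j^2$, and stop it when $\nu_u^j(\varphi)$ first exceeds $20N$. This changes nothing on $\Gamma_Q$. From now on, $I$ and $\Xi$ refer to the stopped martingale. Let $\mathscr G=\F_{1-r_j^2}$. By BDG,
$$\E\Big[\sup_{s\le1\wedge2^{l+1}s_j}|I(s)|^8\,\Big|\,\mathscr G\Big]\le C(2^lv)^4,\qquad l\ge0 .$$
For $l\ge1$ and $s\ge2^ls_j$, we have $D(s)\ge C^{-1}\kappa2^{3l/4}v$. Using $(p-q)_+^2\le p^8/q^6$ for $p\ge0$ and $q>0$, we obtain
$$\E[\Xi^2+I(s_j)^2\mid\mathscr G]\le Cv+C_*\sum_{l\ge1}\frac{(2^lv)^4}{(2^{3l/4}v)^6}\le C_*v .$$

On $\Gamma_Q$ we have $\nu_1^j(\varphi)\ge\pi U_j-CF_j\ge N$, provided $\kappa$ is small. The event $A_Q=\{\nu_1^j(\varphi)\ge N\}$ belongs to $\mathscr G$. Hence \eqref{eq:path} gives
$$\E[X_Q^2;\Gamma_Q]\le C_*\big(Nj^{-1/2}+N^2j^{-1-1/36}\big)\PP(A_Q).$$
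Finally, the sum of the integer translates of $\varphi$ is bounded. By Markov's inequality, $\sum_{Q\in\Q_j}r_j^2\,\PP(A_Q)\le C\lambda(1)/N$, and the proposition follows.
\end{proof}

We now pass from wavelet coefficients to densities by a Calder\'on--Zygmund stopping argument. Let $u_j(x)$ be $r_j^{-2}$ times the $\mu_1$-mass of the half-open dyadic square of side $r_j$ that contains $x$.

\begin{proposition}\label{prop:dens}
Let $\kappa$ be small enough, and let $\mathsf B=[-n,n)^2$ for a positive integer $n$. There is $N_0$ such that, for all $k\ge1$ and $N\ge\max(N_0,\sqrt k)$, the set
$$O_{k,N}=\Big\{x\in\mathsf B:\max_{1\le j\le k}u_j(x)>60N\Big\}$$
satisfies
$$\E\,\mu_1(O_{k,N})\le C_*\Big(\frac{\sqrt k}N+(\log N)^{-1/36}\Big).$$
\end{proposition}

\begin{proof}
Let $j_0=\lceil\frac14\log_2N\rceil$, and take $N_0\ge\kappa^{-16}$ so large that $j_0\ge7$. Define
$$w=\sum_{j_0\le j\le k}\ \sum_{Q\in\Q_j}1_{\Gamma_Q}X_Q\psi_Q .$$
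This is a finite sum, because $\sum_{Q\in\Q_j}U_j(x_Q)<\infty$. By orthogonality and Proposition \ref{prop:coef},
\begin{equation}\label{eq:w}
 \E\|w\|_{L^2}^2\le C_*\big(\sqrt k+Nj_0^{-1/36}\big).
\end{equation}
Let $G'(x)$ be the intersection of $G(x)$ with the events $G(x_Q)$ for which $Q\in\Q_j$, $1\le j\le k$ and $|x_Q-x|\le j^{1/32}r_j$. There are at most $CN^4$ such events, so $\PP(G'(x)^c)\le C_*N^{-2}$ by Lemma \ref{lem:good}. We claim that
\begin{equation}\label{eq:claim}
 \sup_j|\Pi_jw(x)|\ge N/4\qquad\text{on }G'(x)\cap\{x\in O_{k,N}\}.
\end{equation}

Work on this event. Since $U_j(x)\ge u_j(x)/(9\pi)$, there is a first index $j_2\le k$ with $U_{j_2}(x)>2N$. Let $j_1$ be the smallest index such that $U_j(x)\ge N$ for all $j_1\le j\le j_2$. For $j<j_0$ we have $U_j(x)\le4^jm^*<N$, so $j_1\ge j_0$. By \eqref{eq:slow},
$$U_{j_1}(x)\le1.02N,\qquad U_{j_2}(x)\le2.03N .$$
For $j_1\le j\le j_2$, the form of the kernel of $\Pi_j$ and \eqref{eq:flat} give $|\Pi_j\mu_1(x)-U_j(x)|\le CF_j\le N/10$, if $\kappa$ is small. By \eqref{eq:proj},
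\begin{equation}\label{eq:cross}
 \sum_{j_1\le j<j_2}\ \sum_{Q\in\Q_j}X_Q\psi_Q(x)=\Pi_{j_2}\mu_1(x)-\Pi_{j_1}\mu_1(x)\ge\frac{3N}4 .
\end{equation}

Let $j_1\le j<j_2$, so that $N\le U_j(x)\le2N$. For $Q\in\Q_j$, put $z=(x_Q-x)/r_j$. Then
$$\|\varphi(\cdot-z)\|+\|\psi^e(\cdot-z)\|\le C(1+|z|)^4 .$$
If $|z|\le j^{1/32}$, it follows that $|U_j(x_Q)-U_j(x)|\le Cj^{1/8}F_j\le N/2$ for small $\kappa$, and so $\Gamma_Q$ occurs. For the other $Q$, we use $|X_Q|\le C(1+|z|)^4N$ and the rapid decay of $\psi_Q(x)=\psi^e(-z)$. The sum of $|X_Q\psi_Q(x)|$ over these $Q\in\Q_j$ is at most $CNj^{-2}$.

Thus the left side of \eqref{eq:cross} differs from $\Pi_{j_2}w(x)-\Pi_{j_1}w(x)$ by at most $CN/j_0$. This is at most $N/4$ when $N_0$ is large, which proves \eqref{eq:claim}. By Fubini's theorem, Chebyshev's inequality and \eqref{eq:max},
\begin{equation}\label{eq:O}
 \E|O_{k,N}|\le C_*N^{-2}+CN^{-2}\,\E\|w\|_{L^2}^2 .
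\end{equation}

The set $O_{k,N}$ is the disjoint union of the maximal dyadic squares in $\mathsf B$ with side between $r_k$ and $r_1$ and mean density above $60N$. On $\{m^*\le\sqrt N\}$, the parent of each such square has mean density at most $60N$. Hence $\mu_1(O_{k,N})\le240N|O_{k,N}|$ on this event. Also $\E[m^*;m^*>\sqrt N]\le C_*/N$. The result now follows from \eqref{eq:w} and \eqref{eq:O}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Fix $\kappa$ satisfying all the preceding conditions. Existence is Lemma \ref{lem:exist}.

(i) The set $\mathsf B\setminus O_{k,N}$ is a union of dyadic squares of side $r_k$ and mean density at most $60N$. Those of positive mass lie in $S^{2r_k}(\mu_1)$. Therefore
$$\mu_1(\mathsf B)\le\mu_1(O_{k,N})+60N\,|S^{2r_k}(\mu_1)| .$$
Take $N=K\sqrt k$ with $K\ge1$. For $p>0$, Proposition \ref{prop:dens} and Markov's inequality give
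$$\limsup_{k\to\infty}\PP\Big(\mu_1(\mathsf B)>2p,\ \sqrt k\,|S^{2r_k}(\mu_1)|\le\frac p{60K}\Big)\le\frac{C_*}{pK}.$$
First choose $\mathsf B$ large and $p$ small, so that $\PP(\mu_1\ne0,\ \mu_1(\mathsf B)\le2p)$ is small. Then choose $K$ large. Taking $k$ with $2r_k\le\eps<4r_k$ proves (i).

(ii) It suffices to treat each rational $\theta>1/2$. Choose $q>1$ with $q^2/2<\theta$, and put
$$k_n=\lceil\exp(q^n)\rceil,\qquad N_n=k_n^{q/2}.$$
By Proposition \ref{prop:dens}, $\sum_n\E\,\mu_1(O_{k_n,N_n})<\infty$. So, almost surely, $\mu_1$-almost every $x\in\mathsf B$ lies in only finitely many of these sets. If $k_{n-1}<j\le k_n$, then $k_n\le2j^q$ and hence $N_n\le(2j^q)^{q/2}$. Letting $\mathsf B$ increase to $\R^2$, we conclude that almost surely
$$j^{-\theta}u_j(x)\to0\qquad\text{for $\mu_1$-almost every }x .$$

Fix such a path, a Borel set $A$ with $\mu_1(A)>0$, and $\eta>0$. There are $J$ and a Borel set $A'\subset A$ such that $\mu_1(A')\ge\mu_1(A)/2$ and $u_j\le\eta j^\theta$ on $A'$ for all $j\ge J$. A set of diameter $r\in(r_{j+1},r_j]$ meets at most nine dyadic squares of side $r_j$. For small $r$, its intersection with $A'$ therefore has mass at most $C_\theta\,\eta\,r^2(\log\frac1r)^\theta$. Summing over any fine cover of $A'$ gives $\HH_\theta(A)\ge\mu_1(A)/(2C_\theta\eta)$. Let $\eta\to0$.
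\end{proof}

\subsection{Some corollaries}

The first corollary is the precise form of \eqref{eq:main}.

\begin{corollary}
Fix $T>0$, $\lambda\ne0$, $\delta\in(0,1)$ and $\Lambda\ge1+\delta$. Let $\mathscr A$ be a class of controlled superprocesses with bound $\Lambda$ starting from $\lambda$. Suppose that it contains all those with $b=0$, $\gamma=1$ and $a=\alpha I$ for a Markov feedback $\alpha$ with $|\alpha-1|\le\delta$. Then there is a constant $C_0$ such that, for all small $\eps$,
$$\frac1{C_0\sqrt{\log(1/\eps)}}\le\sup_{\mu\in\mathscr A}\E|S^\eps(\mu_T)|\le\frac{C_0}{\sqrt{\log(1/\eps)}} .$$
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Since $\E\mu_T(1)=\lambda(1)>0$, we have $\PP(\mu_T\ne0)>0$. The lower bound then follows from Theorem \ref{thm:lower}(i).
\end{proof}

\begin{corollary}
Under the feedback of Theorem \ref{thm:lower}, almost surely on $\{\mu_T\ne0\}$,
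$$\HH_\theta(S(\mu_T))=0\ \text{ for }\theta<\tfrac12,\qquad \HH_\theta(S(\mu_T))=\infty\ \text{ for }\theta>\tfrac12 .$$
\end{corollary}

\begin{proof}
Combine Corollary \ref{cor:sing} with Theorem \ref{thm:lower}(ii).
\end{proof}

For super-Brownian motion the same transition occurs at $\theta=1$, by \cite{LGP}.

\section{Conclusion}

For planar superprocesses with bounded coefficients and a branching rate bounded away from zero, we found the largest order of the expected area of the $\eps$-neighbourhood of the support at a prescribed time.

The first part showed that branching leaves fluctuations at every scale which no control can remove. This bounds the expected area by a multiple of $(\log\frac1\eps)^{-1/2}$ and forces the terminal measure to be singular.

The second part showed that an arbitrarily small feedback in the diffusivity attains this order, and that it halves the critical logarithmic exponent of the Hausdorff gauge. We have not determined the optimal constant in \eqref{eq:main} or an exact gauge function for the controlled support.

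\end{document}
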